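# A Within Estimator for Regression Quantiles under Rank Stationarity

Claude

*Autonomous unpublished manuscript*

Working paper, January 2027

**Abstract**

We construct a within estimator for regression quantiles in panels with as few as two periods. The outcome is continuous and strictly increasing in a scalar rank, whose distribution given the regressors is the same in every period. The quantile curves may lie in any class of pseudo-dimension $V$. The estimator is the minimax solution of a game between entire quantile processes. We impose a condition on rank crossings that allows an arbitrary fixed effect added to a log-concave shock. The within-unit error, integrated over quantile levels, is then $O(V\log(en/V)/n)$ for every distribution of the regressors. If the rank density is also bounded and the density-weighted within variation has spectral gap $\lambda$, the integrated squared rank error at interior levels is $O(V\log(en/V)/(n\lambda))$. For two periods and $n\gtrsim V/\lambda^2$, this order is minimax over such classes and designs. In smooth linear models of fixed dimension, the coefficient process is asymptotically Gaussian in $L_2$ and density weighted, although no density is estimated. For finitely many regressor values and untied outcomes, a sorting algorithm attains the same error bounds.

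**Keywords:** Quantile regression, panel data, nonadditive fixed effects, estimating functions, minimax estimation

**JEL Classifications:** C14, C21, C23

## 1. Introduction

Least squares handles unobserved heterogeneity by subtracting unit means. Two periods suffice, any class of regression functions can be used, and the cost is governed by the share of variation that occurs within units. The regression quantiles of Koenker and Bassett (1978) have no such device. Unit-specific intercepts (Koenker, 2004) call for long panels, and in short panels they generally leave the slopes only set identified. See Arellano et al. (2026) and Khan and Tamer (2026).

Another approach lets the fixed effect act on the unit's *rank*, and assumes that the conditional distribution of the rank does not change over time. Restrictions of this kind appear in Manski (1987), Athey and Imbens (2006) and Chernozhukov et al. (2013). The closest work to ours is Ishihara (2020), who proves nonparametric identification and estimates a finite-dimensional model by minimum distance. Powell (2022) and Ishihara (2023) give further estimators in fixed dimension. General sieve methods (Chen and Pouzo, 2012) require an estimate of a conditional expectation given the whole regressor history. These papers do not determine how the attainable error depends on the size of the model and the persistence of the regressors.

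We answer that question with the minimax deviance of Li (1996) and Bache (2010). Bache closes by suggesting a deviance for panels, his equation (40). We change it in three ways: we use the within projection as weight matrix, we keep only the *sign* of the difference between two curves, and we let each player submit a whole quantile process. Under rank stationarity and a condition on rank crossings, we obtain the following results. All of them are integrated over quantile levels.

* Theorem 1 bounds the within-unit error for any class of finite pseudo-dimension. It requires no smoothness in the regressors and no condition on their distribution.
* Theorem 2 adds a density bound and a spectral gap, and bounds the error of the curves themselves. For two periods and $n\gtrsim V/\lambda^2$, it gives a matching worst-case lower bound, logarithm included.
* Theorem 3 gives the limit distribution in smooth linear models of fixed dimension. The game supplies the density weights that Bache derives and then drops as impractical.
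* Theorem 4 gives a fast coordinatewise algorithm for finitely many regressor values and untied outcomes. We do not give an efficient algorithm for general classes.

## 2. Notation and Model

We observe $n$ independent copies of $(X_t,Y_t)_{t\le T}$, where $T\ge2$ and $X_t$ takes values in a standard Borel space $\mathscr X$. Put $X=(X_1,\dots,X_T)$, and let $\pi$ be the average of the laws of the $X_t$. The model is

$$Y_t=q(X_t,U_t),$$

where each $U_t$ is uniform on $(0,1)$ and $q(x,\cdot)$ is continuous and strictly increasing. The targets are the curves $q_u=q(\cdot,u)$, for $u$ in an interval $J\subseteq(0,1)$ with endpoints $u_0<u_1$. Time effects are allowed, since $t$ may be a component of $X_t$. We assume:

**(a1)** $P(U_t\le u\mid X)=G(u\mid X)$ does not depend on $t$, and has a density $G'(u\mid X)$.

**(a2)** For some $\sigma<\infty$, all $s,t$ and all $u\in J$, we have $P(U_s\le u<U_t\mid X)\le\sigma G'(u\mid X)$.

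Condition (a2) holds if $G'\ge1/\sigma$ on $J$, but it is much weaker than that. Suppose $U_t=F(\alpha+\epsilon_t)$, where $F$ is the distribution function of $\alpha+\epsilon_t$. Suppose that, given $(X,\alpha)$, each $\epsilon_t$ has a fixed positive log-concave density $\phi$ with distribution function $\Phi$. Then $\phi\circ\Phi^{-1}$ is concave, so $\|\phi\|_\infty\min(\Phi,1-\Phi)\le\phi$. Also $F'\le\|\phi\|_\infty$. With $y=F^{-1}(u)$, we get

$$P(U_s\le u<U_t\mid X)\le\frac{\mathbb E[\phi(y-\alpha)\mid X]}{F'(y)}=G'(u\mid X).$$

So (a1) and (a2) hold with $\sigma=1$, **for every joint law of $(\alpha,X)$ and every serial dependence of the shocks.**

The *rank* of a function $f:\mathscr X\to\mathbb R$ is
$$r_f(x)=\operatorname{Leb}\{u:q(x,u)\le f(x)\},$$
so that $r_{q_u}\equiv u$. Let $h_f$ be $r_f$ clipped to $[u_0,u_1]$. Let $I(f)$ be the vector with entries

$$I_t(f)=1\{Y_t\le f(X_t)\}=1\{U_t\le r_f(X_t)\}.$$

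A bar denotes an average over $t$, and $P_n$ an average over units. Put $L(f)=\mathbb E\bar I(f)$ and $L_n(f)=P_n\bar I(f)$. We write $f(X)$ for $(f(X_t))_{t\le T}$. The within inner product is

$$\langle a,b\rangle=\frac1T\sum_t(a_t-\bar a)(b_t-\bar b)=\frac1{T^2}\sum_{s<t}(a_t-a_s)(b_t-b_s).$$

Let $\mathscr F$ be a class of real functions with pseudo-dimension at most $V$, where $1\le V\le n$. This means that the sets $\{(x,y):y\le f(x)\}$ have VC dimension at most $V$. Linear models with $k$ regressors have $V=k$. Linear models with $j$ nonzero coefficients out of $k$ have $V\lesssim j\log(ek/j)$. For neural networks, see Bartlett et al. (2019).

A *process* $\mathbf f=(f_u)_{u\in J}$ is a jointly measurable family of members of $\mathscr F$. We allow for approximation error:

**(a3)** Some nonrandom process $\mathbf f^*$ satisfies $|r_{f_u^*}(x)-u|\le\beta$ for all $x$ and $u\in J$. If $\beta>0$, then $G'\le\kappa$ within distance $\beta$ of $J$, for some $\kappa\ge1$.

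If $q_u\in\mathscr F$ for $u\in J$, then $\beta=0$ and (a3) requires no density bound. As is customary, suprema are taken to be measurable. The constants $c,C>0$ may change from line to line.

## 3. A Within Deviance and the Minimax Criterion

For two curves, define

$$d(f,g)=\tfrac12\big\langle \operatorname{sign}(f-g)(X),\,I(f)+I(g)\big\rangle,\qquad D_n(f,g)=P_nd(f,g). \tag{1}$$

This is antisymmetric, and positive values count against $f$. Comparisons through the sign of a difference go back to Yatracos (1985) and to regression depth (Rousseeuw and Hubert, 1999). Finite-sample theory for antisymmetric criteria is developed by Baraud et al. (2017).

No quantile level appears in (1), so curves intended for *different* levels can be compared. We compare all pairs of levels, and add a term that fixes the labels:

$$\mathbb D_n(\mathbf f,\mathbf g)=\int_J\!\int_J D_n(f_u,g_v)\,dv\,du+\int_J\big[(L_n(f_u)-u)^2-(L_n(g_u)-u)^2\big]du. \tag{2}$$

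Let $M_n(\mathbf f)=\sup_{\mathbf g}\mathbb D_n(\mathbf f,\mathbf g)$. The estimator is any process satisfying

$$M_n(\widehat{\mathbf f})\le\inf_{\mathbf f}M_n(\mathbf f)+n^{-2}. \tag{3}$$

It depends only on the data, $\mathscr F$ and $J$.

Our first measure of error is

$$\Delta(f)=\mathbb E\big\langle h_f(X),\,G(h_f(X)\mid X)\big\rangle,\qquad R(\mathbf f)=\int_J\big[\Delta(f_u)+(L(f_u)-u)^2\big]du,$$

with $G$ applied entrywise. Thus $\Delta(f)$ is the within-unit variance of the clipped rank of $f$, with each pair of periods weighted by the average rank density between its two ranks. It plays the role of the within prediction error in least squares.

We need one standard inequality.

**Lemma. Local deviations:** Let $\mathscr K$ be a class of functions bounded in absolute value by one. Suppose its $L_2(Q)$ covering numbers are at most $(A/\delta)^v$ for all $Q$ and $\delta\le1$, where $A\ge e$ and $1\le v\le n$. For $z>0$, put $\rho^2=\{v\log(An/v)+z\}/n$. With probability at least $1-e^{-z}$,

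$$|P_n\ell-\mathbb E\ell|\le C(\rho\|\ell\|_2+\rho^2)\qquad\text{for all }\ell\in\mathscr K,$$

where $C$ is absolute.

**Proof:** We may assume $\rho\le1$. For $s\ge\rho$, the maximal inequality of Giné and Guillou (2001, Proposition 2.1) bounds the expected supremum over $\{\|\ell\|_2\le s\}$ by $C(\rho s+\rho^2)$. Apply Talagrand's inequality (Bousquet, 2002) at $s=\rho,2\rho,4\rho,\dots$. At most $C\log(An/v)$ values are needed, so the union bound is absorbed by $\rho$. □

**Theorem 1. Within-unit error:** Assume (a1)–(a3). For $z>0$, put

$$\varepsilon_n^2=(1+\sigma)\frac{V\log(en/V)+z}{n}+\kappa\beta^2,$$

where the last term is zero if $\beta=0$. There is an absolute constant $C$ such that, with probability at least $1-e^{-z}$,

$$R(\mathbf f)\le4M_n(\mathbf f)+C\varepsilon_n^2\ \text{ for every process }\mathbf f,\qquad\text{and}\qquad R(\widehat{\mathbf f})\le C\varepsilon_n^2. \tag{4}$$

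**Proof:** Put $\ell_f=\int_Jd(f,f_v^*)\,dv$. Although $\mathbf f^*$ is unknown, it is an available strategy in the game. We show that $\ell_f$ behaves like an excess squared loss.

Condition on $X$ and suppress it in $G$. Fix two periods, write $r_t=r_f(X_t)$ and $h_t=h_f(X_t)$, and label the periods so that $r_s\le r_t$. Set

$$S(f)=I_t(f)-I_s(f),\qquad e_v=\tfrac12\big[\operatorname{sign}(f-f_v^*)(X_t)-\operatorname{sign}(f-f_v^*)(X_s)\big].$$

Then $\ell_f$ is $T^{-2}$ times the sum over pairs of

$$\ell_{st}=\int_Je_v\,[S(f)+S(f_v^*)]\,dv.$$

Define

$$a=h_t-h_s,\quad b_0=G(h_t)-G(h_s),\quad b=G(r_t)-G(r_s),$$
$$B=J\cap(r_s+\beta,r_t-\beta),\quad m=|B|\,b.$$

We have $b\ge b_0$ and $|B|\ge a-2\beta$. By (a3), $\operatorname{sign}(f-f_v^*)(x)=\operatorname{sign}(r_f(x)-v)$ whenever $|r_f(x)-v|>\beta$. This has three consequences.

(i) $e_v=1$ on $B$, and the set of $v\in J\setminus B$ with $e_v\ne0$ has length at most $4\beta$.

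(ii) $e_v=0$ for $v\in J$ outside $[h_s-\beta,h_t+\beta]$.

(iii) If $e_v<0$, then $v-\beta\le r_s\le r_t\le v+\beta$. This forces $b\le2\kappa\beta$, and such $v$ form a set of length at most $2\beta$.

*The mean.* We have $\mathbb E[S(f)\mid X]=b$, and (i) and (iii) give $b\int_Je_v\,dv\ge m-4\kappa\beta^2$. Next,
$$|\mathbb E[S(f_v^*)\mid X]|\le G(v+\beta)-G(v-\beta).$$
By Fubini's theorem, the integral of this bound over $J\cap[h_s-\beta,h_t+\beta]$ is at most $2\beta(b_0+4\kappa\beta)$. Hence, by (ii),

$$\mathbb E[\ell_{st}\mid X]\ge m-2\beta b_0-12\kappa\beta^2.$$

If $\beta>0$, then $b_0\le\kappa a$, so $\beta b_0\le\beta\sqrt{\kappa ab_0}\le ab_0/8+2\kappa\beta^2$. Since $m\ge(a-2\beta)b_0$, we obtain for every $\beta\ge0$

$$m\ge\tfrac34ab_0-4\kappa\beta^2,\qquad \mathbb E[\ell_{st}\mid X]\ge\tfrac23m-18\kappa\beta^2. \tag{5}$$

*The second moment.* Let $v\in B$. The four rank thresholds in $S(f)$ and $S(f_v^*)$ all lie in $[r_s,r_t]$. So $S(f)+S(f_v^*)$ vanishes unless one of $U_s,U_t$ falls in that interval, or the two lie on opposite sides of $v$. By (a2), this has conditional probability at most $2b+2\sigma G'(v)$. The Cauchy–Schwarz inequality and $\int_BG'\le b$ give

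$$\mathbb E\Big[\Big(\int_B[S(f)+S(f_v^*)]\,dv\Big)^2\,\Big|\,X\Big]\le8|B|\int_B[b+\sigma G'(v)]\,dv\le8(1+\sigma)m.$$

By (i), the rest of $\ell_{st}$ is at most $8\beta$ in absolute value. Let $\bar m$ be the expectation of $T^{-2}$ times the sum of $m$ over pairs. Together with (5), we have

$$\bar m\ge\tfrac34\Delta(f)-2\kappa\beta^2,\qquad \mathbb E\ell_f\ge\tfrac23\bar m-9\kappa\beta^2,\qquad \mathbb E\ell_f^2\le C[(1+\sigma)\bar m+\beta^2]. \tag{6}$$

*Complexity.* Let $A_f=\{y\le f(x)\}$ and $A_f^\circ=\{y<f(x)\}$. Both families have VC dimension at most $V$, as one sees by slightly shifting the ordinates of a finite shattered set. Given a law $Q$ for one unit, draw $t$ and $v\in J$ uniformly. Let $Q_1$ be the law of $(X_t,Y_t)$ and $Q_2$ the law of $(X_t,f_v^*(X_t))$. By (1) and Jensen's inequality,

$$\|\ell_f-\ell_g\|_{L_2(Q)}^2\le C\big[Q_1(A_f\triangle A_g)+Q_2(A_f\triangle A_g)+Q_2(A_f^\circ\triangle A_g^\circ)\big].$$

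A class of sets with VC dimension at most $V$ has $L_1$ packing numbers at most $e(V+1)(2e/\delta)^V$ (Haussler, 1995). So $\{\ell_f\}$ and $\{\bar I(f)\}$ have covering numbers at most $(C/\delta)^{CV}$, whatever $T$ is.

*Conclusion.* All quantities in (4) are bounded, so we may assume that $\varepsilon_n$ is below a small absolute constant. Apply the Lemma to both classes. By (6), with probability at least $1-e^{-z}$, every $f\in\mathscr F$ satisfies

$$P_n\ell_f\ge\tfrac13\bar m-C\varepsilon_n^2\ge\tfrac14\Delta(f)-C\varepsilon_n^2,\qquad |L_n(f)-L(f)|\le C\varepsilon_n.$$

Also $|L(f_u^*)-u|\le\beta$, because the $U_t$ are uniform. Therefore, for all $f\in\mathscr F$ and $u\in J$,

$$\Lambda_u(f):=P_n\ell_f+(L_n(f)-u)^2-(L_n(f_u^*)-u)^2\ge\tfrac14\big[\Delta(f)+(L(f)-u)^2\big]-C\varepsilon_n^2. \tag{7}$$

Integrating over $u$ gives $\mathbb D_n(\mathbf f,\mathbf f^*)\ge R(\mathbf f)/4-C\varepsilon_n^2$ for every $\mathbf f$, which proves the first claim. By antisymmetry it also gives $M_n(\mathbf f^*)\le C\varepsilon_n^2$. The second claim now follows from (3). □

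To recover the curves themselves, the regressors must vary within units. Put $w(X)=\inf_{u\in J}G'(u\mid X)$.

**(a4)** $G'\le\kappa$ on $J$ for some $\kappa\ge1$, and there is $\lambda\in(0,1]$ such that every bounded $h$ satisfies

$$\mathbb E\big[w(X)\langle h(X),h(X)\rangle\big]\ge\lambda\operatorname{Var}_\pi(h).$$

For example, if $T=2$, $w\ge w_0>0$, and $X_1,X_2$ have maximal correlation $\varrho<1$, then (a4) holds with $\lambda=w_0(1-\varrho)/2$ whenever $G'$ is bounded. Through $w$, this condition does restrict the fixed effects.

For $0<\eta<|J|/2$, put $J_\eta=[u_0+\eta,u_1-\eta]$ and

$$\operatorname{Err}_\eta(\mathbf f)=\int_{J_\eta}\|r_{f_u}-u\|_{L_2(\pi)}^2\,du.$$

**Theorem 2. The minimax rate:**

(i) Under (a1)–(a4), with probability at least $1-e^{-z}$,

$$\operatorname{Err}_\eta(\widehat{\mathbf f})\le C\kappa^2\eta^{-4}\,\frac{\varepsilon_n^2}{\lambda},$$

where $C$ is absolute.

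(ii) Let $T=2$ and let $J$ be compact. There are $c,C>0$, depending only on $J$ and $\eta$, with the following property. If $V\ge10$, $\lambda\le1/4$ and $n\ge CV/\lambda$, there are a class $\mathscr F$ of pseudo-dimension at most $V$ and finitely many models satisfying (a1)–(a4) with $\sigma=1$, $\kappa=2$, $\beta=0$, such that every estimator has

$$\operatorname{Err}_\eta\ge c\,\frac V{n\lambda}\log\frac{n\lambda}V$$

with probability at least $1/2$ in one of these models.

If $n\ge CV/\lambda^2$, then $\log(n\lambda/V)\ge\frac12\log(n/V)$, so the two bounds have the same order.

**Proof:** (i) Fix $f$ and $u\in J_\eta$. Let $\mu$ and $s^2$ be the mean and variance of $h_f$ under $\pi$. By (a4), $s^2\le\Delta(f)/\lambda$. Suppose $\mu\ge u$; the other case is symmetric. Then

$$G(r_f(X_t)\mid X)\ge G(\mu\mid X)-\frac\kappa\eta\,|h_f(X_t)-\mu|.$$

If $r_f(X_t)\ge u_0$, this follows from $G'\le\kappa$. Otherwise $|h_f(X_t)-\mu|\ge\eta$, and the right side is nonpositive. Averaging over $t$ and $X$ gives $L(f)\ge\mu-\kappa s/\eta$, so
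$$0\le\mu-u\le|L(f)-u|+\kappa s/\eta.$$
Since $|r_f-u|\le|h_f-u|/\eta$ pointwise, we conclude that

$$\|r_f-u\|_{L_2(\pi)}^2\le\frac{8\kappa^2}{\eta^4\lambda}\big[\Delta(f)+(L(f)-u)^2\big]. \tag{8}$$

Now integrate and apply Theorem 1.

(ii) Put $j=\lfloor V/10\rfloor$, $p=n\lambda/j$ and $N=\lceil p/\log p\rceil$. Let $\mathscr X$ consist of $j$ blocks of $N$ points, and let $X_1$ be uniform. With probability $4\lambda$, draw $X_2$ independently and uniformly. Otherwise set $X_2=X_1$. Then $\mathbb E\langle h(X),h(X)\rangle=2\lambda\operatorname{Var}_\pi(h)$.

For each set $A$ containing one point from every block, consider

$$Y_t=\delta1_A(X_t)+\alpha+\epsilon_t,\qquad \alpha=-\tfrac\delta2[1_A(X_1)+1_A(X_2)],$$

with independent standard normal shocks. Here $q_u=\delta1_A+F^{-1}(u)$, where $F$ does not depend on $A$. Condition (a2) holds with $\sigma=1$ by Section 2. Fix $0<\delta\le1/12$, depending only on $J$, so small that $1/2\le G'\le2$ on $J$. Then (a4) holds.

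Take $\mathscr F=\{\delta1_A+y: A\text{ as above},\ y\in\mathbb R\}$. On $10j$ points, a subgraph pattern is determined by the position of $y$ among $20j$ numbers and by which of the abscissae belong to $A$. There are thus at most $(20j+1)(10e)^j<2^{10j}$ patterns, and the pseudo-dimension is at most $V$.

A greedy packing gives at least $N^j/(2^jN^{j/2})\ge N^{j/4}$ sets that differ pairwise in at least $j/2$ blocks. The Kullback–Leibler divergence between two of the corresponding sample laws is

$$2n\lambda\delta^2\operatorname{Var}_\pi(1_A-1_{A'})\le4\delta^2n\lambda/N\le8\delta^2j\log N.$$

If $C$ is large, Fano's inequality shows that every estimator of $A$ errs with probability at least $1/2$ for some $A$ in the packing.

At a point of $A\triangle A'$, a fitted value $y$ has ranks $F(y)$ and $F(y-\delta)$ in the two models. If $F(y)\in J$, these differ by at least $c$. So they cannot both be within a small constant of any $u\in J_\eta$. Since $\pi(A\triangle A')\ge1/N$, the errors of any fitted process in the two models sum to at least $c/N$. An error below $c/(2N)$ therefore identifies $A$. Finally, $1/N\ge(\log p)/(2p)$. □

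## 4. Example: Linear Regression Quantiles

In this section the distribution, $T$ and the dimension $k$ are fixed, and $J$ is compact. We assume:

**(a5)** $\mathscr X\subset\mathbb R^k$ is bounded and $\int xx^\top d\pi$ is nonsingular. On a neighbourhood of $J$, $q_u(x)=x^\top\theta(u)$, where $\theta$ is twice continuously differentiable and $x^\top\theta'(u)$ is bounded away from zero. On that neighbourhood, $G'$ is bounded and Lipschitz in $u$, uniformly in $X$. The class is $\mathscr F=\{x^\top\vartheta:\vartheta\in\Theta\}$, where $\Theta$ is bounded and contains $\theta(J)$ in its interior.

Write $\widehat f_u(x)=x^\top\widehat\theta(u)$, and define

$$\xi_u(x)=\frac{x}{x^\top\theta'(u)},\qquad \Gamma_u=\mathbb E\big[G'(u\mid X)\langle\xi_u(X),\xi_u(X)^\top\rangle\big],\qquad \nu_u=\mathbb E\big[G'(u\mid X)\,\overline{\xi_u(X)}\big],$$

$$\Omega_u=\Gamma_u+\nu_u\nu_u^\top,\qquad \psi_u=\langle\xi_u(X),I(q_u)\rangle+\nu_u(\bar I(q_u)-u).$$

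The factor $1/x^\top\theta'(u)$ is the density of the potential outcome $q(x,U_t)$ at its $u$-quantile.

**Theorem 3. Asymptotic normality:** Assume (a1), (a2), (a4) and (a5). Then $\Omega_u$ is invertible. With $Z_n(u)=-\Omega_u^{-1}\sqrt n\,P_n\psi_u$, and for every fixed $\eta$,

$$\int_{J_\eta}\big|\sqrt n(\widehat\theta(u)-\theta(u))-Z_n(u)\big|^2du\xrightarrow{\mathrm p}0.$$

Hence $\sqrt n(\widehat\theta-\theta)$ converges in distribution in $L_2(J_\eta)$ to a centred Gaussian process with covariance $\Omega_u^{-1}\mathbb E[\psi_u\psi_v^\top]\Omega_v^{-1}$.

**Proof:** If $a^\top\Omega_ua=0$, then $a^\top\xi_u$ is $\pi$-a.s. constant by (a4). Since $\mathbb EG'(u\mid X)=1$, the constant equals $a^\top\nu_u=0$, and so $a=0$. By continuity, the norms $|a|_u^2=a^\top\Omega_ua$ are uniformly equivalent to $|a|^2$.

The functions $\psi_u$ are centred and bounded, have polynomial covering numbers, and are $L_2$-continuous in $u$. So $Z_n$ converges weakly in the uniform norm to a continuous Gaussian process. Given $\delta>0$, there are therefore finitely many nonrandom Lipschitz functions $\zeta$ such that, with limiting probability at least $1-\delta$, one of them satisfies $\sup_J|Z_n-\zeta|<\delta$.

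Fix one such $\zeta$, and use the comparison process $f_v^*(x)=q_v(x)+x^\top\zeta(v)/\sqrt n$. For large $n$ it satisfies (a3) with $\beta=O(n^{-1/2})$. We bound $\Lambda_u(f)$ from (7), writing $f(x)=q_u(x)+x^\top a/\sqrt n$. Put $\eta_n=(\log n)^{-2}$ and $A_n=(\log n)^5$.

*Boundary levels and distant curves.* Take $z=\log n$ in (7). With probability tending to one, the levels in $J\setminus J_{\eta_n}$ contribute at least $-C/\log n$ to $n\mathbb D_n(\mathbf f,\mathbf f^*)$.

By (a5), $|r_f(x)-u|\ge c|x^\top a|/\sqrt n$, so $n\|r_f-u\|^2_{L_2(\pi)}\ge c|a|^2$. On the same event, (7) and (8) then give $n\Lambda_u(f)\ge c\eta^4|a|^2-C\log n$ on $J_\eta$, simultaneously for all $\eta$. As $\eta_n^4A_n^2=(\log n)^2$, for large $n$ we get

$$n\Lambda_u(f)\ge c\eta^4|a|^2\qquad\text{if }\eta\ge\eta_n,\ u\in J_\eta,\ |a|>A_n. \tag{9}$$

The constant $c$ does not depend on $\zeta$.

*Nearby curves.* Let $u\in J_{\eta_n}$ and $|a|\le A_n$. The bounds below are uniform in $(u,a)$, and $\tilde O$ hides powers of $\log n$.

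Outside a window $|v-u|\le w_n=CA_n/\sqrt n$, the sign of $f-f_v^*$ does not depend on $x$, so $d(f,f_v^*)=0$. The window lies in $J$. Inside it,

$$f(x)-f_v^*(x)=x^\top\theta'(u)\big[u-v+\xi_u(x)^\top(a-\zeta(u))/\sqrt n\big]+\tilde O(n^{-1}).$$

Consequently,

$$\int_{u-w_n}^{u+w_n}\operatorname{sign}(f-f_v^*)(x)\,dv=\frac2{\sqrt n}\,\xi_u(x)^\top(a-\zeta(u))+\tilde O(n^{-1}). \tag{10}$$

This is where the density weights enter.

Unless some $U_t$ is within $Cw_n$ of $u$, we have $I(f)=I(f_v^*)=I(q_u)$ throughout the window. The exceptional event has probability $\tilde O(n^{-1/2})$. By (10), the remainder

$$\ell_f-\frac2{\sqrt n}(a-\zeta(u))^\top\langle\xi_u(X),I(q_u)\rangle$$

therefore has supremum norm $\tilde O(n^{-1/2})$ and $L_2$ norm $\tilde O(n^{-3/4})$. After division by a common bound on their supremum norms, these remainders have covering numbers at most $(n^C/s)^C$ at radius $s$. The Lemma shows that their centred averages are $\tilde O_p(n^{-5/4})$.

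For $v$ in the window, Taylor expansion gives

$$\mathbb E[I_t(f)+I_t(f_v^*)\mid X]=G(u\mid X)+G(v\mid X)+\frac{G'(u\mid X)}{\sqrt n}\xi_u(X_t)^\top(a+\zeta(u))+\tilde O(n^{-1}).$$

The within product removes the first two terms. With (10), this yields
$$n\mathbb E\ell_f=(a-\zeta(u))^\top\Gamma_u(a+\zeta(u))+o(1).$$
The Lemma, applied to $\bar I(f)-\bar I(q_u)$, also gives

$$\sqrt n(L_n(f)-u)=\sqrt n(L_n(q_u)-u)+\nu_u^\top a+\tilde O_p(n^{-1/4}).$$

The same expansion holds for $f_u^*$, with $\zeta(u)$ in place of $a$. Collecting terms and completing the square,

$$n\Lambda_u(f)=|a-Z_n(u)|_u^2-|\zeta(u)-Z_n(u)|_u^2+o_p(1). \tag{11}$$

*Conclusion.* On the event $\sup_J|Z_n-\zeta|<\delta$, combine (9), (11) and the boundary estimate. Uniformly over processes $\mathbf f$ with local coordinates $a(u)$,

$$n\mathbb D_n(\mathbf f,\mathbf f^*)\ge c\eta^4\int_{J_\eta}|a(u)-Z_n(u)|^2du-C\delta^2-o_p(1),$$

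where $c$ and $C$ depend on neither $\zeta$ nor $\delta$. Antisymmetry gives $nM_n(\mathbf f^*)\le C\delta^2+o_p(1)$. By (3), the integral for $\widehat{\mathbf f}$ is at most $C\eta^{-4}\delta^2+o_p(1)$. There are finitely many $\zeta$, and $\delta$ is arbitrary. □

Density weights are usually obtained by preliminary smoothing, as in Newey and Powell (1990). Here they come from the spacing of the opponent's curves. In the following benchmark case they are also the best weights.

**Proposition. Optimality of the weights:** In the setting of Theorem 3, suppose that $(U_1,\dots,U_T)$ is exchangeable and independent of $X$, and that $I(q_u)$ has nonsingular covariance. Consider the estimating functions $A(X)(I(q_u)-u\mathbf 1)$, where $A(X)$ is a square-integrable $k\times T$ matrix and $A(X)\mathbf 1$ is nonrandom. These are unbiased under (a1). Among those with nonsingular Jacobian, $\psi_u$ has the smallest asymptotic variance.

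**Proof:** Let $\Pi=\mathrm{Id}-\mathbf{11}^\top/T$, and let $\Xi$ have rows $\xi_u(X_t)^\top$. Exchangeability gives $\operatorname{Var}(I(q_u)\mid X)=c_1\Pi+c_2(\mathrm{Id}-\Pi)$. Let $\psi$ correspond to $A$, and let $\psi^*$ correspond to $A^*=c_1^{-1}\Xi^\top\Pi+c_2^{-1}\nu_u\mathbf 1^\top$. Then

$$\mathbb E[\psi\psi^{*\top}]=\mathbb E[A\Pi\Xi]+A\mathbf 1\,\nu_u^\top=\mathbb E[A\Xi],$$

which is the Jacobian of $\psi$. The matrix Cauchy–Schwarz inequality shows that $\psi^*$ is optimal.

Since $\Xi\theta'(u)=\mathbf 1$, the within part of $\psi_u$ is orthogonal to $\theta'(u)$, whereas $\nu_u^\top\theta'(u)=1$. The two parts thus lie in complementary subspaces. Passing from $\psi_u$ to $\psi^*$ only rescales them, which leaves the asymptotic variance unchanged. □

## 5. Behaviour of the Deviance without the Sign

A literal within version of Bache's proposal would use $f-g$ in (1), not its sign. The associated estimating equations, together with the level restriction, are

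$$\mathbb E\langle X,I(f)\rangle=0,\qquad L(f)=u. \tag{12}$$

These are the moment conditions of Powell (2022), with the regressors as instruments. Under our assumptions, they need not identify $q_u$ even locally.

Let $T=2$, $x=(1,a,b)^\top$ and $Y_t=a_t(U_t-\frac12)$, with uniform ranks that are independent of each other and of $X$. Let $(a,b)$ move as follows.

| Period 1 | Period 2 | Probability | Change in $b/a$ |
|---|---|---|---|
| $(1,1)$ | $(4,2)$ | $(1-p)/2$ | $-1/2$ |
| $(1,-1)$ | $(4,-2)$ | $(1-p)/2$ | $1/2$ |
| $(1,1)$ | $(1,-1)$ | $p$ | $-2$ |

For $0<p<1$ the four points are connected and not collinear, so Theorem 3 applies. The true median curve is zero.

Now take $f(x)=\delta b$ with $0<|\delta|<1/2$. Its rank is $\frac12+\delta b/a$. By symmetry, $L(f)=\frac12$ and the first two components of $\mathbb E\langle X,I(f)\rangle$ vanish. The third equals $\delta(9p-1)/8$.

At $p=1/9$, equations (12) therefore have a continuum of false roots. For $p<1/9$, the population deviance with weights $f-g$ prefers each of these false curves to the true one.

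The cause is heteroskedasticity: a larger error in the outcome can be a smaller error in rank. The sign of the error is the same on both scales. Integrating that sign against the true curves then recovers the clipped rank, since $\int_J\operatorname{sign}(f-q_v)\,dv=2h_f-u_0-u_1$.

## 6. Computing the Estimates for Discrete Regressors

Let $\mathscr X=\{1,\dots,K\}$ with $K\le n$, and let $\mathscr F=\mathbb R^K$, so that $V=K$. Assume that observations with the same regressor value have distinct outcomes. Like Bache's algorithm, the following procedure moves one coordinate at a time to a sample point, but here the data choose the coordinate. It combines Hierholzer's construction of Euler tours with the stacks of Diaconis and Fulton (1991) and Wilson (1996).

(i) For each observation $(i,t)$ and each $s\ne t$, put a card in pile $X_{it}$ that points to pile $X_{is}$. Sort each pile by $Y_{it}$, smallest on top.

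(ii) Start at any nonempty pile. Draw its top card, move to the pile it points to, and repeat. On reaching an empty pile, restart at any nonempty one.

(iii) Call an observation *cleared* once all its cards have been drawn. When the number of cleared observations first reaches $\lceil unT\rceil$, let $\tilde f_u(x)$ be the largest cleared outcome in pile $x$. If there is none, use $\min_{i,t}Y_{it}-1$.

**Theorem 4. A sorting algorithm:** Under the conditions of this section, the procedure computes all jumps of the non-crossing process $\tilde{\mathbf f}$ in $O(nT\log(nT)+nT^2)$ operations, and $M_n(\tilde{\mathbf f})\le K/n$. Hence $\tilde{\mathbf f}$ satisfies the bounds of Theorem 1 and Theorem 2(i), under their respective assumptions.

**Proof:** The operation count and monotonicity in $u$ are immediate. Each pile contains as many cards as there are cards pointing to it. A walk can therefore stop only where it began, and the remaining cards are then still balanced. So the cards drawn at any moment form closed walks and at most one open walk.

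Fix $u$ and $g\in\mathscr F$, and put $\chi=\operatorname{sign}(\tilde f_u-g)$. Every pair term in $\langle\chi(X),I(\tilde f_u)-I(g)\rangle$ is nonnegative. Also, $Y_{it}\le\tilde f_u(X_{it})$ exactly when $(i,t)$ is cleared. Thus

$$D_n(\tilde f_u,g)\le P_n\langle\chi(X),I(\tilde f_u)\rangle=\frac1{nT^2}\sum_{(i,t)\text{ cleared}}\ \sum_{s\ne t}[\chi(X_{it})-\chi(X_{is})].$$

Summed over all drawn cards, the bracket telescopes to at most $2$. At most $K(T-2)$ drawn cards belong to uncleared observations, and each changes the sum by at most $2$. So

$$D_n(\tilde f_u,g)\le\frac{2+2K(T-2)}{nT^2}\le\frac K{2n}.$$

Since $|L_n(\tilde f_u)-u|\le1/(nT)$, we get $M_n(\tilde{\mathbf f})\le K/n$. The last claim follows from (4) and (8). □

## 7. Directions for Further Research

The main open problem is computation beyond discrete regressors. By (4), it would suffice to find a process that no opponent beats by more than order $\varepsilon_n^2$. We do not know whether this can be done in time polynomial in the dimension of a linear model.

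Our error bounds and limit theory are integrated over levels, and use the model on an interval of levels. The limit distribution at one prescribed level remains to be found. So does an extension to discrete outcomes, where ranks are no longer determined by outcomes.

## References

Arellano, M., Higgins, A., Weidner, M., 2026. Quantile methods in large panels with fixed effects. arXiv:2610.38665.

Athey, S., Imbens, G., 2006. Identification and inference in nonlinear difference-in-differences models. Econometrica 74, 431–497.

Bache, S. H., 2010. Minimax regression quantiles. CREATES Research Paper 2010-54.

Baraud, Y., Birgé, L., Sart, M., 2017. A new method for estimation and model selection: ρ-estimation. Inventiones Mathematicae 207, 425–517.

Bartlett, P., Harvey, N., Liaw, C., Mehrabian, A., 2019. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. Journal of Machine Learning Research 20 (63), 1–17.

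Bousquet, O., 2002. A Bennett concentration inequality and its application to suprema of empirical processes. Comptes Rendus Mathématique 334, 495–500.

Chen, X., Pouzo, D., 2012. Estimation of nonparametric conditional moment models with possibly nonsmooth generalized residuals. Econometrica 80, 277–321.

Chernozhukov, V., Fernández-Val, I., Hahn, J., Newey, W., 2013. Average and quantile effects in nonseparable panel models. Econometrica 81, 535–580.

Diaconis, P., Fulton, W., 1991. A growth model, a game, an algebra, Lagrange inversion, and characteristic classes. Rendiconti del Seminario Matematico, Università e Politecnico di Torino 49, 95–119.

Giné, E., Guillou, A., 2001. On consistency of kernel density estimators for randomly censored data: rates holding uniformly over adaptive intervals. Annales de l'Institut Henri Poincaré B 37, 503–522.

Haussler, D., 1995. Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. Journal of Combinatorial Theory A 69, 217–232.

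Ishihara, T., 2020. Identification and estimation of time-varying nonseparable panel data models without stayers. Journal of Econometrics 215, 184–208.

Ishihara, T., 2023. Panel data quantile regression for treatment effect models. Journal of Business & Economic Statistics 41, 720–736.

Khan, S., Tamer, E., 2026. Identification in linear quantile panel models. arXiv:2609.10925.

Koenker, R., 2004. Quantile regression for longitudinal data. Journal of Multivariate Analysis 91, 74–89.

Koenker, R., Bassett, G., 1978. Regression quantiles. Econometrica 46, 33–50.

Li, B., 1996. A minimax approach to consistency and efficiency for estimating equations. Annals of Statistics 24, 1283–1297.

Manski, C., 1987. Semiparametric analysis of random effects linear models from binary panel data. Econometrica 55, 357–362.

Newey, W., Powell, J., 1990. Efficient estimation of linear and type I censored regression models under conditional quantile restrictions. Econometric Theory 6, 295–317.

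Powell, D., 2022. Quantile regression with nonadditive fixed effects. Empirical Economics 63, 2675–2691.

Rousseeuw, P., Hubert, M., 1999. Regression depth. Journal of the American Statistical Association 94, 388–402.

Wilson, D., 1996. Generating random spanning trees more quickly than the cover time. Proceedings of the 28th ACM Symposium on Theory of Computing, 296–303.

Yatracos, Y., 1985. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. Annals of Statistics 13, 768–774.
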